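# From Betting to an Empirical Bernstein LIL for Weights Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bernstein law of the iterated logarithm (LIL) of Orabona (2026) bounds one sum, $\sum_i g_i$, uniformly over time. At the same confidence level, we also bound all the weighted sums $\sum_i u_ig_i$, with weights chosen after seeing the data and with conditional means allowed to drift. The bound is explicit, holds at all finite times, and has the exact LIL constant. The cost of the weights grows as the $2/3$ power of their total variation, with coefficient $\frac32\kappa^{2/3}$, where $\kappa\tanh\kappa=1$. This coefficient is optimal for every martingale with bounded increments and divergent quadratic variation.

## 1 Weighted LIL Bound through a Betting Strategy

The strategy rests on two lemmas. Throughout, $\kappa=1.1996\ldots$ is the positive root of $\kappa\tanh\kappa=1$, so that $\kappa/\cosh\kappa=\sqrt{\kappa^2-1}<2/3$. The total variation of $u\in\mathbb R^t$ is $V(u)=\sum_{i=2}^t|u_i-u_{i-1}|$.

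**Lemma 1** (Fan et al., 2015). *Let $\psi(\lambda)=-\log(1-\lambda)-\lambda$. For $0\le\lambda<1$ and $|y|\le1$,*
$$\log(1+\lambda y)\ge\lambda y-\psi(\lambda)y^2,\qquad \psi(\lambda)\le\frac{\lambda^2}{2(1-\lambda)}.$$

*Proof.* We have $\lambda y-\log(1+\lambda y)=\sum_{j\ge2}(-\lambda y)^j/j$ and $\psi(\lambda)=\sum_{j\ge2}\lambda^j/j$. Both claims follow term by term. ∎

Let $I$ be a compact interval or $\mathbb R$. Let $F:I\to\mathbb R$ be concave and continuous, with $F(\pm\infty)=-\infty$ if $I=\mathbb R$. For $\epsilon>0$ and a continuous $\phi\ge0$, define the Lipschitz envelope and the potential
$$F^\epsilon(b)=\max_{a\in I}\{F(a)-\epsilon|a-b|\},\qquad Z_\phi(F)=\sum_{b\in\partial I}e^{F(b)}+\int_Ie^{F(b)}\phi(F'(b))\,db .$$
The boundary sum is empty if $I=\mathbb R$.

**Lemma 2.** *The function $F^\epsilon$ is concave and $\epsilon$-Lipschitz, and $\max F^\epsilon=\max F$. If $\phi(\pm\epsilon)=\epsilon$, then*
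$$
\begin{aligned}
Z_\phi(F)&=2e^{\max F}+\int_Ie^F\big(\phi(F')-|F'|\big),\\
Z_\phi(F^\epsilon)&=2e^{\max F}+\int_{\{|F'|<\epsilon\}}e^F\big(\phi(F')-|F'|\big).
\end{aligned}\tag{1}
$$
*In particular, for $\phi_\epsilon(p)=\epsilon\cosh(\kappa p/\epsilon)/\cosh\kappa$,*
$$2e^{\max F}\le Z_{\phi_\epsilon}(F^\epsilon)\le Z_{\phi_\epsilon}(F).\tag{2}$$

*Proof.* Consider the points at which $F$ has a supergradient, relative to $I$, in $[-\epsilon,\epsilon]$. They form a closed interval that contains the maximizers of $F$, and on it $F^\epsilon=F$. To its left, $F'>\epsilon$ and $F^\epsilon$ is affine with slope $\epsilon$. To its right, $F'<-\epsilon$ and $F^\epsilon$ is affine with slope $-\epsilon$. This proves the first sentence.

Since $e^F$ is unimodal, $\int_Ie^F|F'|=2e^{\max F}-\sum_{b\in\partial I}e^{F(b)}$, which gives the first identity in (1). The second is the first applied to $F^\epsilon$, because the integrand vanishes where the slope is $\pm\epsilon$.

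Finally, $\phi_\epsilon$ is even and convex, with $\phi_\epsilon(\epsilon)=\epsilon$ and $\phi_\epsilon'(\epsilon)=\kappa\tanh\kappa=1$. Hence $\phi_\epsilon(p)\ge|p|$ for all $p$, and (2) follows from (1). ∎

We will apply the lemma along the recursion $F_t=(F_{t-1}+\ell_t)^\epsilon$, with concave $\ell_t$. Unrolling the recursion gives
$$\max F_t=\max_{\beta\in I^t}\Big\{F_0(\beta_1)+\sum_{i=1}^t\ell_i(\beta_i)-\epsilon V(\beta)\Big\}.\tag{3}$$

In round $t$ of our betting game, a price $m_t\in[-1,1]$ is announced, the gambler bets $w_t$, and the outcome $g_t\in[-1,1]$ is revealed. Set
$$\mathrm{Wealth}_t=1+\sum_{i=1}^tw_i(g_i-m_i),\qquad S_t=\sum_{i=1}^tg_i^2,\qquad \ell_t(b)=\log(1+bg_t)-bm_t .$$
The usual coin-betting game is the case $m_t=0$. Since $e^{-bm_t}(1+bm_t)\le1$, we have
$$e^{\ell_t(b)}\le1+be^{-bm_t}(g_t-m_t)\qquad\text{for }|b|<1.\tag{4}$$

**Theorem 1.** *Let $0<B<1$, $\tau>1$, and $\epsilon=\kappa\tau/(1-B)$. There is a strategy whose wealth is positive and satisfies, for all prices and outcomes, all $t$, and all $\beta\in[-B,B]^t$,*
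$$\log\mathrm{Wealth}_t\ge\sum_{i=1}^t\ell_i(\beta_i)-\epsilon V(\beta)-\psi(1/\tau)S_t-\log\Big(1+\frac{B\epsilon}{\cosh\kappa}\Big).$$

*Proof.* Run the recursion on $I=[-B,B]$ from $F_0=0$, and let $Z_t=Z_{\phi_\epsilon}(F_t)$. Then $Z_0=2+2B\epsilon/\cosh\kappa$. Put $k=\kappa/\epsilon=(1-B)/\tau$, so that $B+k<1$. Define a positive measure $\nu_t$ on $[-B-k,B+k]$ by
$$\int f\,d\nu_t=\sum_{b=\pm B}e^{F_{t-1}(b)}f(b)+\frac{\epsilon}{2\cosh\kappa}\sum_{s=\pm1}\int_{-B}^Be^{F_{t-1}(b)+skF_{t-1}'(b)}f(b+sk)\,db .$$
This measure is known before round $t$, and its total mass is $Z_{t-1}$. The strategy bets
$$w_t=\frac{e^{-\psi(1/\tau)S_{t-1}}}{Z_0}\int be^{-bm_t}\,d\nu_t(b).$$

For $|b|\le B$ and $s=\pm1$, let $y=s(1-B)g_t/(1+bg_t)$. Then $|y|\le|g_t|$, so Lemma 1 gives
$$\ell_t(b)+sk\ell_t'(b)-\ell_t(b+sk)=\frac y\tau-\log\Big(1+\frac y\tau\Big)\le\psi(1/\tau)g_t^2 .$$
Write the hyperbolic cosine in the potential as the average of two exponentials. Using (2), then the last display, and then (4), we get
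$$
\begin{aligned}
Z_t&\le Z_{\phi_\epsilon}(F_{t-1}+\ell_t)\le e^{\psi(1/\tau)g_t^2}\int e^{\ell_t}\,d\nu_t\\
&\le e^{\psi(1/\tau)g_t^2}\Big(Z_{t-1}+(g_t-m_t)\int be^{-bm_t}\,d\nu_t(b)\Big).
\end{aligned}
$$
It follows by induction that $\mathrm{Wealth}_t\ge e^{-\psi(1/\tau)S_t}Z_t/Z_0$. To conclude, use $Z_t\ge2e^{\max F_t}$ and (3). ∎

We turn to the main result. For $u\in\mathbb R^t$, write
$$M_t(u)=\sum_{i=1}^tu_i(g_i-m_i),\qquad S_t(u)=\sum_{i=1}^tu_i^2g_i^2,$$
and let $M_t=M_t(1,\dots,1)$. Fix $\delta\in(0,1)$ and a positive nonincreasing probability density $\pi$ on $[0,\infty)$ with $\pi(0)\le1/e$. One such density is $\pi_0(a)=1/\big((e+a)\log^2(e+a)\big)$. The iterated logarithm enters through
$$L_t=\log\frac1{\delta\,\pi\big(\log(2+2\sqrt{S_t})\big)} .$$
For $\pi=\pi_0$, this is $\log\frac1\delta+\log\log S_t+O(\log\log\log S_t)$ as $S_t\to\infty$.

Given $t$, $u$, and $x>0$, set
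$$
\begin{gathered}
N=x(1+\sqrt{S_t}),\qquad D=\frac32\big(\kappa xV(u)\big)^{2/3}S_t^{1/3}+\kappa xV(u),\\
R=D+\frac52\log(1+D)+\log\big(360\,N\log^2(e+2N)\big).
\end{gathered}
$$

**Theorem 2.** *Let $(g_t)$ be adapted to a filtration $(\mathcal H_t)$, with $|g_t|\le1$, and let $m_t=\mathbb E[g_t\mid\mathcal H_{t-1}]$. Fix $\gamma>1$. With probability at least $1-\delta$, both of the following hold for all $t$.*

*(i) For all $u\in[-1,1]^t$ and all $x\ge\sqrt2/(1+\sqrt{S_t})$,*
$$|M_t(u)|\le\frac x2S_t(u)+\Big(1+\frac1x\Big)(L_t+R).\tag{5}$$
*In particular, if $S_t(u)>0$, the choice $x=\sqrt{2L_t/S_t(u)}$ gives*
$$|M_t(u)|\le\sqrt{2S_t(u)L_t}+R\sqrt{\frac{S_t(u)}{2L_t}}+L_t+R.\tag{6}$$

*(ii) If $S_t>0$, then for all $\alpha\in(0,1)$,*
$$|M_t|\le\max\Big(S_t\,\Psi^{-1}\Big(\frac{\log(A_t/\delta)}{\alpha S_t}\Big),\sqrt{\frac{2S_t}\alpha}\Big),$$
*where $\Psi(y)=y-\log(1+y)$ and $A_t=\dfrac{2\big(\log\frac\gamma\alpha+\log(1+\sqrt{\alpha S_t/2})\big)^2}{\log\gamma\,\log\frac1\alpha}$.*

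For $m_t=0$, part (ii) is Theorem 2 of Orabona (2026), with the same constants and the same $\delta$. Part (i) is the new inequality.

*Proof.* For $n>0$ and $\tau>1$, let $\mathrm{Wealth}^{n,\tau}_t$ be the wealth in Theorem 1 with $B=n/(n+\tau)$. For this choice, $B\epsilon=\kappa n$. The bets are predictable and bounded for each $t$, so each of these wealths is a positive martingale. Define
$$
\begin{aligned}
X_t&=\int_1^\infty\!\!\int_0^\infty\mathrm{Wealth}^{n,\tau}_t\,\pi_0(n)\,dn\,\frac{\pi(\log\tau)}\tau\,d\tau,\\
\tilde X_t&=\int_{-1}^1e^{\sum_{i\le t}\ell_i(b)}\frac{\log\gamma}{2|b|\log^2(\gamma/|b|)}\,db .
\end{aligned}
$$
By Tonelli's theorem and (4), both are nonnegative supermartingales starting at 1. Apply Ville's maximal inequality to their average. With probability at least $1-\delta$, we have $X_t\le2/\delta$ and $\tilde X_t\le2/\delta$ for all $t$. The rest of the proof is deterministic on this event.

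*Part (i).* Fix $t$, $u$, and $x$. Put
$$\lambda=\frac x{1+x},\qquad z=\kappa xV(u),\qquad q=\max\big(1,(z^2S_t)^{1/6}\big),$$
$$\tau_0=1+\frac{\sqrt{S_t}}q,\qquad n_0=x\tau_0,\qquad h=\frac1{2(1+D)} .$$
These choices satisfy
$$z\tau_0\le z+(z^2S_t)^{1/3}\le D,\qquad \frac N{\sqrt{1+D}}\le\frac Nq\le n_0\le N .$$

Consider the box of parameters $\tau_0<\tau\le(1+h)\tau_0$ and $(1+h)n_0\le n\le(1+2h)n_0$. In this box $n/\tau\ge x$, so $B\ge\lambda$ and Theorem 1 applies to $\beta=\lambda u$. Its three penalties satisfy
$$
\begin{aligned}
\epsilon V(\lambda u)&\le\kappa nV(u)\le(1+2h)z\tau_0\le z+(z^2S_t)^{1/3}+1,\\
\psi(1/\tau)S_t&\le\frac{S_t}{2(\tau-1)^2}\le\frac{q^2}2\le\frac12+\frac12(z^2S_t)^{1/3},\\
\log\Big(1+\frac{\kappa n}{\cosh\kappa}\Big)&\le\log\Big(1+\frac43N\Big).
\end{aligned}
$$
The first two add up to at most $D+\frac32$.

Since $h\le\frac12$, we have $\log(1+h)\ge\frac45h$. So the prior mass of the box is at least
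$$\frac45h^2n_0\,\pi_0(2N)\,\pi\big(\log(2+2\sqrt{S_t})\big)\ge\frac{N\,\pi_0(2N)\,e^{-L_t}}{5\delta(1+D)^{5/2}} .$$
Restrict the integral defining $X_t$ to the box and use $X_t\le2/\delta$. This gives
$$\sum_{i=1}^t\ell_i(\lambda u_i)\le L_t+D+\frac52\log(1+D)+\log\frac{10e^{3/2}(1+\frac43N)}{N\pi_0(2N)}\le L_t+R .$$
The last step uses $10e^{3/2}(1+\frac43N)(e+2N)\le360N^2$ for $N\ge\sqrt2$.

By Lemma 1, the left-hand side is at least $\lambda M_t(u)-\psi(\lambda)S_t(u)$, and $\psi(\lambda)/\lambda\le x/2$. Dividing by $\lambda$, and repeating the argument with $-u$, proves (5). The value of $x$ in (6) is allowed because $L_t\ge1$ and $S_t(u)\le S_t$.

*Part (ii).* The process $\tilde X_t$ is Orabona's mixture, and we need to show that half of the capital is enough for his bound. By symmetry, assume $M_t\ge\sqrt{2S_t/\alpha}$. Let
$$\hat b=\frac{M_t}{M_t+S_t},\qquad H=\hat bM_t-\psi(\hat b)S_t=S_t\Psi(M_t/S_t).$$
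Lemma 1 and the convexity of $\psi$ give $\sum_i\ell_i(s\hat b)\ge sH$ for $s\in[0,1]$.

Put $l=\log\frac1\alpha$ and $a=\log\frac\gamma{\alpha\hat b}>l$. Substituting $b=\alpha\hat be^y$, we obtain
$$\frac2\delta\ge\tilde X_t\ge\frac{\log\gamma}2\int_{-l}^l\frac{\exp(\alpha He^y)}{(a-y)^2}\,dy\ge\frac{l\log\gamma}{a^2}e^{\alpha H}\ge\frac{2e^{\alpha H}}{A_t}.$$
The third inequality holds because the integrand is convex, and the fourth because $1/\hat b\le1+\sqrt{\alpha S_t/2}$. Thus $\alpha H\le\log(A_t/\delta)$, and we invert $\Psi$. ∎

The right-hand side of (6) does not involve the unknown means. It therefore gives confidence intervals for all the sums $\sum_iu_im_i$ at once. Monotone weights in $[0,1]$ have $V(u)\le1$, and unimodal ones have $V(u)\le2$. So a discount factor, a window, or the shape of a kernel can be selected after looking at the data.

## 2 Matching Lower Bound through the Same Potential

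If $\kappa$ is decreased slightly inside the hyperbolic cosine, the potential gives a lower bound instead. We first carry this out for a standard Brownian motion $W$.

For a step function $\beta$ on a bounded interval, and for a set $\mathcal F$ of such functions, define
$$\Lambda(\beta)=\int\beta\,dW-\frac12\int\beta^2,\qquad\mathcal S(\mathcal F)=\mathbb E\sup_{\beta\in\mathcal F}e^{\Lambda(\beta)} .$$
The functional $\mathcal S$ is subadditive over unions and multiplicative under concatenation of sets on adjacent intervals. It is unchanged by $\beta\mapsto-\beta$ and by the rescaling $\beta\mapsto\sqrt a\,\beta(a\,\cdot)$. By the Cameron–Martin formula, it is also unchanged when the same constant is added to every $\beta$.

We write $V(\beta)$ for the total variation of $\beta$, and $\bar V(\beta)$ for $V(\beta)$ plus the absolute values of $\beta$ at the two endpoints.

**Lemma 3.** *For every $c<3/2$, there are $d>0$ and a finite set $\mathcal F$ of step functions on $[0,1]$ such that $\kappa\bar V(\beta)\le d$ for all $\beta\in\mathcal F$ and $\log\mathcal S(\mathcal F)>c\,d^{2/3}$.*

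*Proof.* *Step 1: exponential moments.* Let $T=nh$, and identify $\beta\in\mathbb R^n$ with a step function of mesh $h$ on $[0,T]$. Let $\xi_i\sim\mathcal N(0,h)$ be the increments of $W$ on this grid. Run the recursion of Section 1 with $I=\mathbb R$, $F_0(b)=-\epsilon|b|$, and $\ell_i(b)=b\xi_i-b^2h/2$. By (3),
$$G_\epsilon:=\max F_n=\max_\beta\{\Lambda(\beta)-\epsilon V_0(\beta)\},\qquad V_0(\beta)=|\beta_1|+V(\beta).$$
A Gaussian change of measure gives $\mathbb E[e^{\ell_i(b)}\phi(p+\ell_i'(b))]=\mathbb E\phi(p+\xi_i)$. Therefore
$$\mathbb E\big[Z_\phi(F_{i-1}+\ell_i)\mid\xi_1,\dots,\xi_{i-1}\big]=\int e^{F_{i-1}(b)}\,\mathbb E_{\xi_i}\phi\big(F_{i-1}'(b)+\xi_i\big)\,db .\tag{7}$$
For $\phi=\phi_\epsilon$, the right-hand side equals $e^{\kappa^2h/(2\epsilon^2)}Z_\phi(F_{i-1})$. Since $Z_\phi(F_0)=2$, (2) yields
$$\mathbb Ee^{G_\epsilon}\le\exp\Big(\frac{\kappa^2T}{2\epsilon^2}\Big).\tag{8}$$

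For the reverse direction, take $\epsilon=\kappa$ and fix $0<k<1$. Let $\chi(p)=\kappa\cosh(kp)/\cosh(k\kappa)$. Set $\phi=\chi$ on $[-\kappa,\kappa]$ and $\phi(p)=|p|$ elsewhere. By (1), taking the envelope now leaves $Z_\phi$ unchanged.

Since $\chi'(\kappa)=k\kappa\tanh(k\kappa)<1$, there is $a>0$ such that $\phi\ge\chi$ on $[-\kappa-a,\kappa+a]$. Hence, for all sufficiently small $h$ and all $|p|\le\kappa$,
$$\mathbb E\phi(p+\xi_i)\ge\chi(p)\Big(e^{k^2h/2}-\mathbb E\big[e^{k|\xi_i|};|\xi_i|>a\big]\Big)\ge e^{k^3h/2}\phi(p),$$
because the subtracted term is $o(h)$. As $|F_{i-1}'|\le\kappa$, (7) gives $\mathbb EZ_\phi(F_n)\ge2e^{k^3T/2}$.

The function $F_{n-1}+\ell_n$ is $h$-strongly concave, so its derivative lies in $(-\kappa,\kappa)$ on a set of length at most $2\kappa/h$. By (1), $Z_\phi(F_n)\le(2+2\kappa^2/h)e^{G_\kappa}$. Thus
$$\mathbb Ee^{G_\kappa}\ge\frac{e^{k^3T/2}}{1+\kappa^2/h}.\tag{9}$$

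*Step 2: from a penalty to a constraint.* Fix $\eta\in(0,1)$, and let $\mathcal G=\{\beta\in\mathbb R^n:\kappa V_0(\beta)\le(1+\eta)T\}$. Separate the cases in which $\kappa V_0(\beta)$ is above $(1+\eta)T$, below $(1-\eta)T$, or in between. For $s\in(0,1)$, this gives
$$e^{G_\kappa}\le e^{G_{\kappa(1-s)}-s(1+\eta)T}+e^{G_{\kappa(1+s)}+s(1-\eta)T}+e^{-(1-\eta)T}\sup_{\mathcal G}e^\Lambda .$$
By (8), each of the first two terms has expectation at most $\exp\big((\frac12-s\eta+O(s^2))T\big)$, for every mesh $h$.

Choose $s$ so that both of these rates are below $\frac12$. Next choose $k$ so that $k^3/2$ exceeds both rates and also $\frac12-\eta$. Then fix $h$ for which (9) holds. For all large $T$, we obtain $\mathcal S(\mathcal G)\ge e^{(3/2-2\eta)T}$.

*Step 3: the right endpoint.* Split $\mathcal G$ into $O(T)$ classes $\mathcal G_j$ according to $j=\lfloor\beta_n\rfloor$. For large $T$, one class has $\mathcal S(\mathcal G_j)\ge e^{(3/2-3\eta)T}$. Concatenate $\mathcal G_j$ with $j-\mathcal G_j$. The resulting set of functions on $[0,2T]$ has $\log\mathcal S\ge(\frac32-3\eta)2T$, and its members satisfy
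$$\kappa\bar V\le2(1+\eta)T+2\kappa\le(1+2\eta)2T .$$
After rescaling to $[0,1]$, we may take $d=(1+2\eta)(2T)^{3/2}$. Then
$$\frac{\log\mathcal S}{d^{2/3}}\ge\frac{3/2-3\eta}{(1+2\eta)^{2/3}},$$
which exceeds $c$ for small $\eta$. By separability and monotone convergence, a finite subset retains the strict inequality. ∎

Now let $m_t=0$. The largest self-normalized sum over weights of normalized variation at most $v$ is
$$Y_t(v)=\sup\Big\{\frac{|M_t(u)|}{\sqrt{S_t(u)}}:\ u\in\mathbb R^t,\ S_t(u)>0,\ V(u)\sqrt{\frac{S_t}{S_t(u)}}\le v\Big\}.$$
In particular, $Y_t(0)=|M_t|/\sqrt{S_t}$. Write $r_t=\sqrt{2\log\log S_t}$ for $S_t>e$.

**Theorem 3.** *Let $(g_t)$ be any martingale difference sequence with $|g_t|\le1$ and $S_t\to\infty$ almost surely.*

*(a) If $v_t=v\,r_t^\rho$ with $v>0$ and $-1<\rho<2$, then almost surely*
$$\limsup_{t\to\infty}\frac{Y_t(v_t)^2-r_t^2}{(\kappa v_tr_t)^{2/3}}=3 .$$
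*For $\rho=0$, this says that $\limsup_t r_t^{1/3}\big(Y_t(v)-r_t\big)=\frac32(\kappa v)^{2/3}$.*

*(b) Almost surely, $\limsup_tY_t(v_t)/r_t$ equals 1 if $0\le v_t=o(\log\log S_t)$. It is strictly larger than 1 if $v_t=v\,r_t^2$ with any $v>0$.*

*Proof.* *Upper bounds.* Let $v_t=o(r_t^2)$ and $T_t=(\kappa v_tr_t)^{2/3}$, so that $T_t=o(r_t^2)$. We use (6) with $\pi=\pi_0$, for which $2L_t=r_t^2+O(\log r_t)$.

Normalize a weight in the definition of $Y_t(v_t)$ so that $\max_i|u_i|=1$. Then
$$1\le\min_i|u_i|+V(u)\le(1+v_t)\sqrt{S_t(u)/S_t}.$$
Uniformly over such $u$, it follows that $N=O(r_t^3)$. Also $xV(u)\le v_t\sqrt{2L_t/S_t}$, so $R\le(\frac32+o(1))T_t+O(\log r_t)$. Moreover, $(L_t+R)/\sqrt{S_t(u)}=o(1/r_t)$. Dividing (6) by $\sqrt{S_t(u)}$ and squaring gives
$$Y_t(v_t)^2\le r_t^2+(3+o(1))T_t+O(\log r_t).$$
Since $\delta$ is arbitrary, this holds almost surely. It proves the upper bounds in (a) and (b).

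*Brownian approximation.* We use Theorem 4.4 of Strassen (1967). Let $Q_t$ be the predictable quadratic variation in the natural filtration, and suppose $Q_t\to\infty$ almost surely. Let $f>0$ be nondecreasing, with $f(s)/s$ nonincreasing, and suppose that almost surely
$$\sum_tf(Q_t)^{-1}\,\mathbb E\big[g_t^2\mathbf 1\{g_t^2>f(Q_t)\}\mid g_1,\dots,g_{t-1}\big]<\infty .$$
The theorem provides, on a suitable probability space, a Brownian motion with $M_t=W(Q_t)+o\big((Q_tf(Q_t))^{1/4}\log Q_t\big)$ almost surely.

Here $Q_t\to\infty$ by the conditional Borel–Cantelli lemma. With $f(s)=(1+s)^{1/5}$, every term of the series is zero. The martingale $S_t-Q_t$ has predictable variation at most $Q_t$, so it is $o(Q_t^{2/3})$ by the martingale strong law. Brownian increments of length at most $s^{2/3}$ near time $s$ are almost surely $O(s^{1/3}\sqrt{\log s})$. Consequently,
$$M_t=W(S_t)+O(S_t^{2/5})\quad\text{almost surely.}\tag{10}$$
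The increments of $S_t$ are at most 1, so the Brownian LIL gives $\limsup_tY_t(0)/r_t=1$. This completes the first claim of (b).

*Parameters for the lower bounds.* Let $-1<\rho\le2$. Fix $0<c<c'<\frac32$ and $\theta\in(c/c',1)$. Take $\mathcal F$ and $d$ from Lemma 3 for $c'$, and add the zero function to $\mathcal F$. Choose $K>0$ such that
$$\log\mathbb E\exp\Big(\min\big(\max_{\mathcal F}\Lambda,K\big)\Big)\ge c'd^{2/3}.$$

For a large integer $r$, put $T=(\kappa vr^{1+\rho})^{2/3}$ and $\zeta=\sqrt T/r$. Then $T/\log r\to\infty$. If $\rho<2$, then $\zeta\to0$. If $\rho=2$, then $\zeta=(\kappa v)^{1/3}$, and we may assume it is as small as needed because $Y_t(\cdot)$ is nondecreasing. The constants in the terms $O(\zeta)$ below do not depend on $v$ or $r$.

*One time scale.* Divide $[0,1]$ into $n=\lfloor\theta T/d^{2/3}\rfloor$ equal blocks. Let $\mathcal F_n$ be the concatenation of $n$ rescaled copies of $\mathcal F$. Its members satisfy
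$$\kappa V(\beta)\le n^{3/2}d\le(\theta T)^{3/2},\qquad\|\beta\|_\infty\le d\sqrt n=O(\zeta r).$$
Let $G(W)$ be the sum of the $n$ block maxima of $\Lambda$, each truncated at $K$. Then $0\le G\le Kn$ and $G\le\max_{\mathcal F_n}\Lambda$. By independence, $\mathbb Ee^G\ge e^{\theta c'T-O(1)}$. For a large constant $C$, we also have
$$\mathbb E\big[e^G;|W(1)|>C\sqrt T\big]\le2e^{Kn-C^2T/2}\le2 .$$

Let $\tilde W(s)=W(s)-rs$ and $\Gamma=rW(1)-r^2/2+G(\tilde W)$. Then $\Gamma\le\max_{\beta\in\mathcal F_n}\Lambda(r+\beta)$. The Cameron–Martin formula gives
$$\mathbb E\big[e^\Gamma;|\tilde W(1)|\le C\sqrt T\big]=\mathbb E\big[e^{G(W)};|W(1)|\le C\sqrt T\big]\ge e^{\theta c'T-O(1)} .$$
On the event on the left, $\Gamma=\frac{r^2}2(1+O(\zeta))$. Cover this range by at most $r^2$ unit intervals. One of them has a left endpoint $y$ satisfying
$$\mathbb P(\Gamma\ge y)\ge r^{-2}e^{-y+\theta c'T-O(1)}.$$
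Put $L=y-cT$, so that $L=\frac{r^2}2(1+O(\zeta))$. Since $\theta c'>c$, the last probability is at least $r^2e^{-L}$ for large $r$.

By the AM–GM inequality, $\Lambda(\beta)\ge y>0$ implies $\int\beta\,dW\ge\sqrt{2y}\,\|\beta\|_2$. Let $\mathcal U=\{(r+\beta)/\|r+\beta\|_2:\beta\in\mathcal F_n\}$. We have shown that
$$\mathbb P\Big(\max_{U\in\mathcal U}\int_0^1U\,dW\ge\sqrt{2L+2cT}\Big)\ge r^2e^{-L}.\tag{11}$$
Every $U\in\mathcal U$ satisfies $\|U\|_2=1$, $\|U\|_\infty\le2$, and $V(U)\le\theta^{3/2}vr^\rho(1+O(\zeta))$.

*Many time scales.* Let $\sigma_j=e^{jr}$ and $J=\lfloor e^L/r\rfloor$. Apply (11) to the rescaled increments of $W$ on the intervals $[\sigma_{j-1},\sigma_j]$ with $J/2<j\le J$. These are independent, so the probability that all the events fail is at most $e^{-r/4}$. By Borel–Cantelli, almost surely every large $r$ has a successful pair $(j,U)$.

Transport $U$ linearly to $[\sigma_{j-1},\sigma_j]$, and extend it to $[0,\sigma_{j-1}]$ by its first value. Call the left-continuous version $\bar U$, so that $V(\bar U)=V(U)$. The Brownian LIL gives $W(\sigma_{j-1})=O(r\sqrt{\sigma_{j-1}})$. Hence
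$$\int\bar U^2=\sigma_j\big(1+O(e^{-r})\big),\qquad\int\bar U\,dW\ge\sqrt{\sigma_j}\Big(\sqrt{2L+2cT}-O(re^{-r/2})\Big).$$

*Return to the martingale.* Let $t$ be the last index with $S_t\le\sigma_j$, and set $u_i=\bar U(S_{i-1})$ for $i\le t$. Then $V(u)\le V(U)=O(r^2)$. The sum $S_t(u)$ is a Riemann sum of mesh at most 1, so $S_t(u)=\int\bar U^2+O(r^2)$.

Write $\bar U$ as a linear combination of indicators of intervals $[0,a]$, with coefficients of total absolute value at most $2+V(U)$. Applying (10) to each indicator gives
$$M_t(u)=\int\bar U\,dW+O(r^2\sigma_j^{2/5}).$$

The choice of $j$ gives $2L-O(1)\le r_t^2\le2L$, and hence $r_t=r(1+O(\zeta))$. Since $\theta<1$, we get $V(u)\sqrt{S_t/S_t(u)}\le v_t$ for small $\zeta$ and large $r$. Therefore $Y_t(v_t)\ge\sqrt{2L+2cT}-o(1/r)$, and
$$Y_t(v_t)^2-r_t^2\ge2cT-o(1)=2c\,(1+O(\zeta))\,(\kappa v_tr_t)^{2/3}-o(1).$$
These times $t$ tend to infinity with $r$. For $\rho<2$, letting $c\uparrow\frac32$ proves (a). For $\rho=2$, the right-hand side is at least a positive multiple of $r_t^2$, which proves the second claim of (b). ∎

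The upper bound in (a) used only (6). So if the coefficient $\frac32$ in $D$ is replaced by any smaller number, (6) fails almost surely for every martingale in Theorem 3. We do not claim that the constant 360 is optimal. Nor do we claim that (6) is sharp when the normalized variation is of order $\log\log S_t$ or larger.

## 3 History of these Ideas

Our starting point is the report of Orabona (2026), written in 2017–2018 and building on Rakhlin and Sridharan (2017). From it we take the route from a pathwise wealth guarantee to a concentration inequality, and the mixture $\tilde X_t$. Jun and Orabona (2019) extended that method to Banach spaces, and Orabona and Jun (2024) obtained the exact LIL constant from universal portfolios. Agrawal and Ramdas (2026) give a recent regret analysis of related mixtures. Howard et al. (2021) proved time-uniform empirical Bernstein bounds with drifting means, and the factor $e^{-bm_t}$ in (4) is their device.

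For a single sum, the lower-order terms of the LIL are also understood; see Robbins and Siegmund (1970), Sasai et al. (2019), and Balsubramani (2014, 2026). With constant weights and a prior with tail $\pi(a)\asymp1/(a\log a\,(\log\log a)^2)$, inequality (6) gives
$$\frac{M_t^2}{2S_t}\le\log\log S_t+\Big(\frac32+o(1)\Big)\log\log\log S_t .$$
This expansion is known, and it is optimal by the Kolmogorov–Erdős test. Thus, to this order, covering all the other weights costs the unweighted sum nothing. The scalar inequalities just cited allow a single predictable sequence of weights. Vector self-normalized inequalities, such as those of Janz (2026), cover weights that are linear in predictable features. To our knowledge, none of this work gives a finite-time LIL for all weights of bounded variation with a sharp second term.

The asymptotic ancestor of Theorem 2 is the functional LIL of Strassen (1964). Grill (1992) and Talagrand (1992) found the order of its rate of convergence. In our notation, their results imply $Y_t(v)\le r_t+O((1+v)r_t^{-1/3})$ for Brownian motion, after a random time and with an unspecified constant. Theorem 2 holds at all times with a prescribed confidence level and uses the observed squares. It also has the optimal dependence $\frac32(\kappa v)^{2/3}$ on $v$.

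Theorem 1 is a dynamic regret bound. Baby and Wang (2021) obtained the rate $t^{1/3}V^{2/3}$ for exp-concave losses up to logarithmic factors, and Zhang et al. (2026) study dynamic regret for portfolios. A single factor of $\log t$ would exceed the whole iterated logarithm, so we needed a guarantee in terms of $S_t$ and free of such factors. The recursion (3) is the dynamic program of Johnson (2013) for the fused lasso. Our addition is the potential $Z_\phi$, which turns that program into a betting strategy.

The functional $\mathcal S$ is the integral of Shtarkov (1987). Mourtada (2023) relates its Gaussian form to intrinsic volumes, which Gao and Vitale (2001) computed for the class of bounded monotone functions. The maximum $G_\epsilon$ in Lemma 3 is the convex dual of a taut-string energy of the kind studied by Lifshits and Setterqvist (2015).
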